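\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bd}{\boldsymbol{d}}
\allowdisplaybreaks

\begin{document}

\title{Distributed Learning with Spatial Reuse:\\ A Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning from local observations lets wireless users share spectrum without
exchanging messages. Chen and Huang proposed such a mechanism for random access
on an interference graph, and stated that it converges to a Nash equilibrium
whenever the smoothing factors satisfy $\sum_T\mu_T=\infty$ and
$\sum_T\mu_T^2<\infty$. The statement is false as printed. We prove a corrected
one by a short argument that quotes only martingale convergence. Suppose that the
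payoff estimates are unbiased and lie in $[0,1]$. Under the two conditions above,
the mixed strategies converge almost surely to a single profile. The limit is a
possibly mixed Nash equilibrium if also $\mu_T\le 1/T$, and the constant $1$
cannot be increased. If the mechanism is modified by adding $2\mu_T^2$ to each
perception value, the two original conditions suffice. The results hold on every
interference graph, and the equilibria need not be isolated.
\end{abstract}

\section{Introduction}

Secondary users that are far enough apart can occupy the same idle channel, so
their competition for spectrum is a game on an interference graph. Chen and Huang
in \cite{CH} showed that, under random access with logarithmic utilities, this
game has a weighted potential. They then proposed a mechanism in which each user
reinforces the channel it has just used, in proportion to the payoff it has
observed. Their main convergence result \cite[Theorem~2]{CH} states that the
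mechanism converges to a Nash equilibrium when its smoothing factors satisfy
\begin{equation}\label{eq:RM}
\sum_T\mu_T=\infty,\qquad \sum_T\mu_T^2<\infty .
\end{equation}
Their argument passes to a differential equation by stochastic approximation
\cite{KY}, appeals to the theory of learning automata \cite{SPT}, and discards
the rest points that are not Nash equilibria because they are unstable.

The last step is invalid, since the noise can vanish at an unstable point on the
boundary. Lamberton \emph{et al.} in \cite{LPT} showed that a closely related
rule for one player and two actions can settle on the worse action, and found the
threshold for this among power-law step sizes. Hopkins and Posch in \cite{HP}
studied the same boundary difficulty for reinforcement learning in games.
Lamberton and Pag\`es in \cite{LP} removed the failure for two actions by a
penalty whose total size is infinite. H\'eliou \emph{et al.} in \cite{HCM}
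obtained convergence in generic potential games for a different rule, exponential
weights with decreasing exploration.

A second difficulty is that the rest points may form a continuum. Losert and Akin
in \cite{LA} and Panageas and Piliouras in \cite{PP} proved convergence to a
single point for deterministic replicator dynamics with a quadratic potential.
Their relative entropy argument uses the monotonicity of the potential, which
sampling destroys. Recently, Lin \emph{et al.} in \cite[Section~3.3]{LQSL} treated
deterministic regret matching with a quadratic potential by comparing two limit
points that have the same supports and the same zero gains.

In this paper, we handle both difficulties directly on the random sequence. We
need no differential equation, no stability theory, and no convergence rate. We
know of no earlier complete proof for the multi-user mechanism. Our results are
the following, where payoff estimates are assumed to be unbiased and to lie in
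$[0,1]$.
\begin{itemize}
\item \emph{Convergence to a single profile}: Under (\ref{eq:RM}), the mixed
strategies converge almost surely. The proof rests on one symmetry identity.
\item \emph{Convergence to a Nash equilibrium}: Under (\ref{eq:RM}), the limit is
a possibly mixed Nash equilibrium if $\mu_T\le1/T$, or if $2\mu_T^2$ is added to
every perception value. One inequality covers both cases.
\item \emph{Necessity of the correction}: The unmodified mechanism can fail
whenever $\mu_T\ge c/T$ with $c>1$. Hence \cite[Theorem~2]{CH} cannot be proved
as printed. Among the power laws satisfying (\ref{eq:RM}), we prove it for
exactly those for which it is true.
\item \emph{Games with mobility}: The existence and finite improvement results
\cite[Theorems~1, 3 and~5]{CH} follow in full from one observation. The
convergence claim for the joint algorithm \cite[Theorem~6]{CH} fails in a
three-user example.
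\end{itemize}

Several ingredients have earlier sources. The comparison of two limit points is
the scheme of \cite{LQSL}; we apply it to logarithms of probabilities and show
that it tolerates noise under (\ref{eq:RM}) alone. The one-user counterexample
and the monotonicity of $T$ times a selection probability are adapted from
\cite{LPT}. Supermartingales built from reciprocals and ratios are familiar in
reinforcement models (e.g., \cite{Beggs}), and our added term is a summable
relative of the penalty in \cite{LP}.

Sections \ref{sec:model} and \ref{sec:game} describe the model and the game.
Section \ref{sec:learn} presents the convergence results, Section \ref{sec:joint}
discusses mobility, and Section \ref{sec:end} concludes. The three steps of the
convergence proof are in the Appendix.

\section{System Model}\label{sec:model}

We use the model of \cite{CH}, with users $\mathcal N=\{1,\dots,N\}$ and channels
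$\mathcal M=\{1,\dots,M\}$.
\begin{itemize}
\item \emph{Interference}: user $n$ has a location $d_n$ in a finite set. Two
distinct users are neighbors if their distance is at most $\delta$. We write
$\mathcal N_n(\bd)$ for the neighbors of $n$ under the location profile $\bd$.
\item \emph{Channel access}: user $n$ selects a channel $a_n$, and contends for
it with a fixed probability $p_n\in(0,1)$ when it is idle. Channel $m$ is idle
with probability $\theta_m>0$, and offers user $n$ the mean rate $B^n_{m,d}>0$ at
location $d$.
\item \emph{Utility}: a user's utility is the logarithm of its expected
throughput.
\end{itemize}
With $w_n=-\log(1-p_n)>0$ and $\xi^n_{m,d}=\log(\theta_mB^n_{m,d}\,p_n)$, the
utility is
\begin{equation}\label{eq:U}
U_n(\bd,\ba)=\xi^n_{a_n,d_n}-\sum_{j\in\mathcal N_n(\bd)}w_jI_{\{a_j=a_n\}} .
\end{equation}

\section{Spatial Channel Selection}\label{sec:game}

\subsection{Pure Strategies}

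When summed over pairs of users, the potential of \cite{CH} takes the usual form
of an energy with symmetric interactions (cf.\ \cite{Hop}):
\[
\Phi(\bd,\ba)=\sum_nw_n\xi^n_{a_n,d_n}
-\sum_{i<j}w_iw_jI_{\{j\in\mathcal N_i(\bd),\ a_i=a_j\}} .
\]

\begin{thm}\label{thm:exist}
Whether the users choose channels, locations, or both, every sequence of strictly
profitable unilateral changes is finite, and a pure Nash equilibrium exists.
\end{thm}
\begin{proof}
The terms of $\Phi$ that involve user $n$ add up to $w_nU_n$, and the other terms
do not depend on $(d_n,a_n)$. So each profitable change increases $\Phi$, which
takes finitely many values.
\end{proof}

\subsection{Mixed Strategies}

We now fix the locations and drop them from the notation. Let
$\Sigma\subset\mathbb R^{NM}$ be the set of mixed profiles $\sigma=(\sigma^n_m)$,
where $\sigma^n_m$ is the probability that user $n$ selects channel $m$. The
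expected payoff of that selection and its \textbf{gain} are
\[
V^n_m(\sigma)=\xi^n_m-\sum_{j\in\mathcal N_n}w_j\sigma^j_m,\qquad
g^n_m(\sigma)=V^n_m(\sigma)-\sum_i\sigma^n_iV^n_i(\sigma).
\]
A profile $\sigma$ is a \textbf{rest point} if $\sigma^n_mg^n_m(\sigma)=0$ for all
$n,m$. It is a \textbf{Nash equilibrium} if $g^n_m(\sigma)\le0$ for all $n,m$.

Write $V(\sigma)=\xi-A\sigma$ and $\ip{x}{y}=\sum_{n,m}w_nx^n_my^n_m$. Since the
neighbor relation is symmetric, $\ip{x}{Ay}=\ip{Ax}{y}$. We use two consequences.
First, the function $L(\sigma)=\ip{\sigma}{\xi}-\frac12\ip{\sigma}{A\sigma}$
satisfies
\begin{equation}\label{eq:grad}
\partial L/\partial\sigma^n_m=w_nV^n_m(\sigma).
\end{equation}
The second is the identity on which the convergence proof rests.

\begin{lem}\label{lem:sym}
If $x$ and $y$ are rest points with the same support, then
\[
\ip{y-x}{g(\sigma)}=\ip{g(y)-g(x)}{\sigma},\qquad\forall\sigma\in\Sigma .
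\]
\end{lem}
\begin{proof}
The difference $g^n_m-V^n_m$ does not depend on $m$, so $g-V$ is orthogonal to
every difference of two profiles. Hence
\[
\ip{y-x}{g(\sigma)-g(x)}=-\ip{y-x}{A(\sigma-x)}=\ip{g(y)-g(x)}{\sigma-x}.
\]
Both $g(x)$ and $g(y)$ vanish on the common support, so $\ip{y-x}{g(x)}=0$ and
$\ip{g(y)-g(x)}{x}=0$.
\end{proof}

\section{Distributed Learning For Spatial Channel Selection}\label{sec:learn}

\subsection{Learning Mechanism}

All users start from $\sigma^n_m(1)=1/M$. In period $T=1,2,\dots$, they draw
their channels $a_n(T)$ independently according to $\sigma(T)$, and each user $n$
obtains a payoff estimate $U_n(T)$. It forms the perception values
\[
Z^n_m(T+1)=\sigma^n_m(T)+\mu_TU_n(T)I_{\{a_n(T)=m\}}+\beta\mu_T^2,
\]
where $\mu_T\ge0$ is a deterministic smoothing factor, and normalizes them:
\begin{equation}\label{eq:rule}
\sigma^n_m(T+1)=
\frac{\sigma^n_m(T)+\mu_TU_n(T)I_{\{a_n(T)=m\}}+\beta\mu_T^2}
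     {1+\mu_TU_n(T)+M\beta\mu_T^2}.
\end{equation}
We take $\beta\in\{0,2\}$. The case $\beta=0$ is the mechanism of \cite{CH}, and
the case $\beta=2$ is our modification. Neither requires communication.

Let $\mathcal F_T$ be the history before period $T$, and let
$E_T=E[\,\cdot\,|\mathcal F_T]$. Throughout this section we assume
\begin{equation}\label{eq:obs}
0\le U_n(T)\le1,\qquad E[U_n(T)\,|\,\mathcal F_T,\ba(T)]=U_n(\bd,\ba(T)).
\end{equation}
Bounded and unbiased estimates are also assumed in \cite[Appendix~B]{CH}.
Nonnegativity is implicit there, since a negative estimate can produce a negative
probability. The upper bound $1$ is a choice of units. For estimates in
$[0,\bar u]$, we change the base of the logarithm and replace $\mu_T$ by
$\bar u\mu_T$, both in (\ref{eq:rule}) and in the statements below. By
(\ref{eq:obs}), we have $0\le V^n_m\le1$ and
\begin{equation}\label{eq:mean}
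E_T[U_n(T)I_{\{a_n(T)=m\}}]=\sigma^n_mV^n_m,\qquad E_T[U_n(T)]=V^n_m-g^n_m,
\end{equation}
where the right-hand sides are evaluated at $\sigma(T)$.

\subsection{Dynamics of Learning}

We quote only two facts from probability \cite[Chapters~11 and~12]{Wil}: a
martingale bounded in $L^2$ converges almost surely to a finite limit, and so
does a nonnegative supermartingale. For a smooth function $f$ on $\mathbb R^{NM}$,
define its drift as
\[
\dot f(\sigma)=\sum_{n,m}\sigma^n_m\,g^n_m(\sigma)\,
\frac{\partial f}{\partial\sigma^n_m}(\sigma).
\]

\begin{lem}\label{lem:drift}
Under (\ref{eq:RM}) and (\ref{eq:obs}), for each smooth $f$ the sequence
$f(\sigma(T))-\sum_{t<T}\mu_t\dot f(\sigma(t))$ converges almost surely to a
finite limit.
\end{lem}

Appendix \ref{app:drift} derives this from Taylor's formula. The lemma controls
the noise over late time intervals of any length, which is why no differential
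equation is needed.

\subsection{Convergence of Learning}

\begin{lem}\label{lem:limit}
Under (\ref{eq:RM}) and (\ref{eq:obs}), the sequence $\sigma(T)$ converges almost
surely to a random rest point $\sigma^*$.
\end{lem}

Appendix \ref{app:limit} contains the proof. The idea is that traveling from one
limit point $x$ to a nearby one $y$ raises $\ip{y-x}{\log\sigma}$ by a fixed
amount, whereas Lemma \ref{lem:sym} makes the drift of this function summable.
We can now state the main result.

\begin{thm}\label{thm:main}
Assume (\ref{eq:RM}) and (\ref{eq:obs}). On every interference graph, $\sigma(T)$
converges almost surely to a single, possibly mixed, Nash equilibrium in each of
the following cases:
\begin{itemize}
\item[(a)] $\beta=0$, and $\mu_T\le1/T$ for all large $T$;
\item[(b)] $\beta=2$, with no further condition on $\mu_T$.
\end{itemize}
\end{thm}

Appendix \ref{app:main} contains the proof. If a channel has a positive limiting
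gain, then the reciprocal of its probability eventually has nonpositive
conditional increments. Its probability therefore cannot tend to zero,
contradicting Lemma \ref{lem:limit}.

\subsection{Choice of the Smoothing Factor}

The extra condition in case (a) cannot be dropped.

\begin{thm}\label{thm:sharp}
Let $\beta=0$, and suppose that $\mu_T\ge c/T$ for some $c>1$ and all large $T$.
There is an instance satisfying (\ref{eq:obs}) in which, with positive
probability, $\sigma(T)$ converges to a profile that is not a Nash equilibrium.
\end{thm}
\begin{proof}
We follow \cite[Proposition~4]{LPT}. Take one user and two channels, with exactly
observed payoffs $1$ and $u\in(1/c,1)$. If the user has selected only channel $2$
before period $T$, its probability of selecting channel $1$ is
\[
q_T=\tfrac12\prod_{t<T}(1+u\mu_t)^{-1}=O(T^{-cu}).
\]
Since $q_T\le\frac12$ and $\sum_Tq_T<\infty$, the user selects channel $2$ forever
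with probability $\prod_T(1-q_T)>0$. On this event the limit is the worse channel.
\end{proof}

Thus, for $\mu_T=cT^{-\alpha}$ with $c>0$ and $\frac12<\alpha\le1$, the original
mechanism converges almost surely to a Nash equilibrium in all instances
satisfying (\ref{eq:obs}) if and only if $\alpha=1$ and $c\le1$. The choice
$\mu_T=1/T$ used in \cite{CH} is safe once the payoffs are scaled into $[0,1]$.

The proof in \cite{CH} also asserts that the limit is pure, which is false in
general. Take one user, two channels with payoff $1$, $\beta=0$, and $\mu_T=1/T$.
Then $T\sigma(T)$ is a P\'olya urn with initial weights $(\frac12,\frac12)$. Its
limiting proportion has the $\mathrm{Beta}(\frac12,\frac12)$ law, so it lies in
$(0,1)$ almost surely.

\section{Joint Channel Selection and Mobility}\label{sec:joint}

Theorem \ref{thm:exist} already provides an equilibrium when users also choose
locations. To reach one, the joint algorithm of \cite[Appendix~G]{CH} lets a user
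$n$ try a new location, and waits until the channel selections are again in
equilibrium. The user then chooses between the old and new locations with
probabilities proportional to $e^{\gamma w_nU_n}$. It is claimed in
\cite[Theorem~6]{CH} that this yields an equilibrium of the joint game as
$\gamma\to\infty$. The following example shows that the claim fails even if
channel learning always succeeds.

Place three users on a line, with $\delta=1$ and two channels. Users $2$ and $3$
are fixed at positions $1$ and $2$, and user $1$ can move between positions $0$
and $3$. Choose the contention probabilities and mean rates so that
$(w_1,w_2,w_3)=(6,7,2)$ and
\[
\xi^1_{\cdot,0}=(20,10),\quad \xi^1_{\cdot,3}=(10,21),\quad
\xi^2_{\cdot,1}=(13,10),\quad \xi^3_{\cdot,2}=(20,20).
\]
At either position, eliminating strictly dominated channels for users $1$, $2$
and $3$ in turn leaves a unique equilibrium. It is $\ba=(1,2,1)$ with $U_1=20$ at
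position $0$, and $\ba=(2,1,2)$ with $U_1=19$ at position $3$. The first state
thus has stationary probability $1/(1+e^{-6\gamma})\to1$. Yet in that state,
user $1$ would obtain $21$ by moving alone to position $3$ and channel $2$. The
argument in \cite{CH} applies the potential identity to a transition in which
several users change their channels, and the identity does not hold there.

\section{Conclusion}\label{sec:end}

We have proved a corrected form of the learning theorem of Chen and Huang from
one symmetry identity and one reciprocal inequality. Under (\ref{eq:RM}), with
unbiased estimates in $[0,1]$, their mechanism converges almost surely to a
possibly mixed Nash equilibrium when $\mu_T\le1/T$. Adding $2\mu_T^2$ to the
perception values removes the need for this bound. We have not addressed
convergence rates, or conditions under which the limit is pure.

\appendix

\subsection{Proof of Lemma \ref{lem:drift}}\label{app:drift}

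Let $h=\sigma(T+1)-\sigma(T)$. All implied constants below are deterministic and
independent of $T$. By (\ref{eq:rule}),
\[
h^n_m=\mu_TU_n(T)\bigl(I_{\{a_n(T)=m\}}-\sigma^n_m(T)\bigr)+O(\mu_T^2).
\]
Hence $\|h\|=O(\mu_T)$, and (\ref{eq:mean}) gives
$E_T[h^n_m]=\mu_T\sigma^n_m(T)g^n_m(\sigma(T))+O(\mu_T^2)$. Taylor's formula on
the compact convex set $\Sigma$ now yields
\[
f(\sigma(T+1))-f(\sigma(T))-\mu_T\dot f(\sigma(T))
=\nabla f(\sigma(T))\cdot(h-E_T[h])+O(\mu_T^2).
\]
The first term on the right is a martingale difference of size $O(\mu_T)$. Since
$\sum_T\mu_T^2<\infty$, its partial sums are bounded in $L^2$, and the second
term is summable. \qed

\subsection{Proof of Lemma \ref{lem:limit}}\label{app:limit}

For each integer $k\ge1$, choose a smooth function $\phi_k$ on $\mathbb R$ that
equals $\ln$ on $[1/k,\infty)$. Almost surely, Lemma \ref{lem:drift} holds
simultaneously for $L$ and the countably many functions $\phi_k(\sigma^n_m)$, and
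hence for all their finite linear combinations. We fix such a sample path.

\emph{Every limit point is a rest point.} By (\ref{eq:grad}) and
$\sum_m\sigma^n_mg^n_m=0$,
\[
\dot L(\sigma)=\sum_{n,m}w_n\sigma^n_m\,g^n_m(\sigma)^2\ge0 .
\]
Put $D_T=\dot L(\sigma(T))$. Since $L$ is bounded on $\Sigma$, Lemma
\ref{lem:drift} gives
\begin{equation}\label{eq:sum}
\sum_T\mu_TD_T<\infty .
\end{equation}
As $\dot L$ is Lipschitz on $\Sigma$, we have $D_{T+1}-D_T=O(\mu_T)$. Therefore
$D_{T+1}^2-D_T^2=O(\mu_TD_T+\mu_T^2)$ is summable, and $D_T$ converges. Its limit
is $0$ by (\ref{eq:sum}) and $\sum_T\mu_T=\infty$. This proves the claim.

\emph{There is only one limit point.} Choose a limit point $x$ for which the
vector $(x,g(x))$ has the most nonzero entries, and suppose that
$\sigma(T)\not\to x$. Let $\mathcal B=\{\sigma\in\Sigma:\|\sigma-x\|\le r\}$. For
small enough $r,\epsilon>0$, the sequence lies outside $\mathcal B$ infinitely
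often, and every entry of $(\sigma,g(\sigma))$ that is nonzero at $x$ has absolute
value at least $\epsilon$ throughout $\mathcal B$.

Take times $s_i\to\infty$ with $\sigma(s_i)\in\mathcal B$ and $\sigma(s_i)\to x$.
Let $t_i$ be the first time after $s_i$ at which the sequence is outside
$\mathcal B$. The steps tend to zero, so along a subsequence $\sigma(t_i)\to y$
with $\|y-x\|=r$. Then $y$ is a limit point in $\mathcal B$. By the choice of $x$,
the vectors $(y,g(y))$ and $(x,g(x))$ have their nonzero entries in the same
positions.

Fix $k>1/\epsilon$, and define
\[
f(\sigma)=\sum_{n,m:\ x^n_m>0}w_n(y^n_m-x^n_m)\,\phi_k(\sigma^n_m).
\]
For $\sigma\in\mathcal B$, Lemma \ref{lem:sym} gives
\[
\dot f(\sigma)=\ip{y-x}{g(\sigma)}=\ip{g(y)-g(x)}{\sigma}.
\]
Only the pairs $(n,m)$ with $g^n_m(x)\ne0$ contribute to the last expression, and
for them $\sigma^n_m\le\epsilon^{-2}\sigma^n_mg^n_m(\sigma)^2$. Hence
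$|\dot f|\le C\dot L$ on $\mathcal B$ for some constant $C$. By Lemma
\ref{lem:drift} and (\ref{eq:sum}),
\[
f(y)-f(x)=\lim_{i\to\infty}\sum_{s_i\le T<t_i}\mu_T\dot f(\sigma(T))=0 .
\]
On the other hand, $y\neq x$ and the logarithm is strictly increasing, so
\[
f(y)-f(x)=\sum_{n,m:\ x^n_m>0}w_n(y^n_m-x^n_m)(\ln y^n_m-\ln x^n_m)>0 .
\]
This contradiction shows that $\sigma(T)\to x$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $n$ and $m$. By Lemma \ref{lem:limit}, it suffices to show that the event
$\mathcal A=\{g^n_m(\sigma^*)>0\}$ has probability zero. Write
$z_T=\sigma^n_m(T)$. Since $\sigma^*$ is a rest point, $z_T\to0$ on $\mathcal A$.
For each fixed $T$, (\ref{eq:rule}) bounds $z_T$ below by a positive constant, so
$1/z_T$ is integrable.

\emph{The reciprocal inequality.} Abbreviate $\mu=\mu_T$, $\eta=\beta\mu^2$,
$U=U_n(T)$, $I=I_{\{a_n(T)=m\}}$, $V=V^n_m(\sigma(T))$ and $g=g^n_m(\sigma(T))$.
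By (\ref{eq:rule}) and $0\le U\le1$,
\[
\frac{z_T+\eta}{z_{T+1}}
=(1+M\eta+\mu U)\Bigl(1-\frac{\mu UI}{z_T+\eta+\mu UI}\Bigr)
\le1+M\eta+\mu U-\frac{\mu UI}{z_T+\eta+\mu}.
\]
By (\ref{eq:mean}) and $0\le V\le1$, the conditional mean of the right-hand side is
\[
1+M\eta-\mu g+\frac{\mu V(\eta+\mu)}{z_T+\eta+\mu}
\le1+M\eta-\mu g+\frac{\mu(\eta+\mu)}{z_T}.
\]
Subtracting $(z_T+\eta)/z_T$, we obtain
\begin{equation}\label{eq:recip}
(z_T+\eta)\,E_T\Bigl[\frac1{z_{T+1}}-\frac1{z_T}\Bigr]\le-\mu\,(g-e_T),
\qquad e_T=M\beta\mu+(1-\beta+\beta\mu)\frac{\mu}{z_T}.
\end{equation}

We show below that $\limsup_Te_T\le0$ almost surely on $\mathcal A$, and first
explain why this suffices. For each $k$, stop the process $(1/z_T)_{T\ge k}$ at
the first $T\ge k$ with $g^n_m(\sigma(T))<e_T$. By (\ref{eq:recip}), the stopped
process is a nonnegative supermartingale, so it is almost surely bounded. Almost
every path in $\mathcal A$ is never stopped for some $k$. On such a path $1/z_T$
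is bounded, which contradicts $z_T\to0$. Hence $\mathcal A$ has probability zero.

\emph{Case (b).} Here $\beta=2$, so $e_T\le2M\mu_T\to0$ as soon as
$\mu_T\le\frac12$.

\emph{Case (a).} We consider only $T\ge T_0$, where $\mu_T\le1/T$. Then
$e_T\le1/(Tz_T)$, and we need $Tz_T\to\infty$ on $\mathcal A$. The denominator in
(\ref{eq:rule}) is at most $(T+1)/T$, so
\[
(T+1)z_{T+1}\ge Tz_T+X_T,\qquad X_T=T\mu_TUI\in[0,1].
\]
In particular $Tz_T\ge T_0z_{T_0}>0$, and
$E_T[X_T]=\mu_TTz_TV\ge\mu_TT_0z_{T_0}V$. Since $V\ge g$ and
$\sum_T\mu_T=\infty$, we get $\sum_TE_T[X_T]=\infty$ on $\mathcal A$. Because
$e^{-s}\le1-s/2$ on $[0,1]$, the process
\[
\exp\sum_{T_0\le t<T}\bigl(\tfrac12E_t[X_t]-X_t\bigr)
\]
is a nonnegative supermartingale, and so is almost surely bounded. It follows
that $\sum_TX_T=\infty$, and hence $Tz_T\to\infty$, almost surely on $\mathcal A$.
\qed

\end{document}
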